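# THE PERCENTILE BOOTSTRAP LOWER BOUND FOR THE VARIANCE HAS GUARANTEED COVERAGE AFTER A FIXED CHANGE OF LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romano and Wolf (2001) used a Kolmogorov-Smirnov band to construct a lower confidence bound for the variance with guaranteed coverage and no support restriction. We show that the ordinary percentile bootstrap has the same guarantee once its nominal level is changed, and we determine the size of the change up to logarithmic factors. At nominal error $\alpha$, the largest true error of the percentile lower bound, over i.i.d. samples of all sizes from all distributions with finite variance, is $\alpha^{\kappa}$ up to powers of $\log(e/\alpha)$. Here $\kappa=0.8409\ldots$ solves $-\log(1-\kappa/2)=\kappa(\sqrt e-1)$. Three point distributions show that the exponent cannot be improved. We also give an explicit, though crude, choice of the nominal level. For every distribution and sample size, the expected shortfall of the resulting bound is the smallest possible among guaranteed bounds, up to a factor depending only on the level. The shortfall is $O(n^{-1/2})$ under a finite fourth moment. The Kolmogorov-Smirnov bound attains this order for no distribution with unbounded support.

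**Keywords:** Bootstrap; confidence bound; exponential tilting; Feige's inequality; variance.

## 1 Introduction

Let $X_1,\ldots,X_n$ be i.i.d. from a member $F$ of the class $\mathbf F$ of all distributions on the line with finite variance. Write $\mu(F)$ for the mean, $\sigma^2(F)$ for the variance, and $\hat F_n$ for the empirical distribution. A statistic $T_n$ is a *guaranteed* lower bound of level $1-\beta$ if

$$Prob_F\{T_n\le\sigma^2(F)\}\ge1-\beta\quad\text{for all }F\in\mathbf F.$$

The argument of Bahadur and Savage (1956) rules out finite upper bounds with such a property. Romano and Wolf (2001) obtained a guaranteed lower bound by minimizing the variance over a Kolmogorov-Smirnov (KS) band, a neighborhood procedure of the kind studied by Donoho (1988).

Their motivation was that standard intervals, including the bootstrap, have worst-case coverage zero. This is true of two-sided intervals. Their Table 3, however, reports that the percentile bootstrap *lower* bound was conservative in every case simulated, whereas the hybrid bootstrap bound was not. It is natural to ask whether the percentile bound has a guarantee of its own.

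Let $V_n=\sigma^2(\hat F_n)$, and let $V_n^*$ be the same statistic computed from $n$ draws from $\hat F_n$. The percentile bound and its worst-case error are

$$L_{n,\alpha}=\min\{v:Prob^*\{V_n^*\le v\}\ge\alpha\},\qquad \mathrm{err}(\alpha)=\sup_n\sup_{F\in\mathbf F}Prob_F\{L_{n,\alpha}>\sigma^2(F)\}.$$

For the mean or the uncentered second moment, the corresponding error is one at every $\alpha$, even for data in $[0,1]$. Our main result is that the variance behaves differently:

$$\mathrm{err}(\alpha)=\alpha^{\kappa+o(1)}\quad\text{as }\alpha\to0,$$

where $\kappa\in(0.8409,0.841)$ is the unique root in $(0,2)$ of

$$-\log(1-\kappa/2)=\kappa(\sqrt e-1).\tag{1}$$

The reason is that each resample is centered at its own mean. A resample can lower its variance by moving its mean, and this prevents the lower tail of $V_n^*$ from being too thin, whatever the sample.

It is classical that the percentile method has distribution-free coverage for the median of a continuous distribution (Efron, 1982). For moments, results such as those of Romano and Shaikh (2012) are asymptotic and assume uniform integrability. The finite sample variance bounds of Maurer and Pontil (2009) and Martinez-Taboada and Ramdas (2025) assume bounded data. Closest to our work are the tests for a nonnegative mean recently proved valid by Ming et al. (2026) and Vlassis and Thomas (2026). Applying them to $(X_i-a)^2$ and minimizing over $a$ gives other guaranteed lower bounds, so we do not claim that the existence of an alternative to the KS bound is new. What appears to be new is the unrestricted guarantee for Efron's bootstrap, together with its exact exponent.

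Section 2 bounds the lower tail of the bootstrap distribution for an arbitrary sample. Section 3 derives the coverage guarantee and the matching example, shows that no guaranteed bound is more accurate by more than a level-dependent factor, and treats vector observations. Section 4 considers conventional levels, and Section 5 concludes. The tables follow the references.

## 2 A General Bound for the Bootstrap Distribution

In this section $G$ is the empirical distribution of $n$ fixed numbers, and $H$ ranges over distributions on the support of $G$. Let $K(H,G)=E_H\log(dH/dG)$. For $v>0$ and a center $a$, put $W=W_v(x)=(x-a)^2/v-1$ and

$$J(v)=\min\{K(H,G):\sigma^2(H)\le v\},\qquad I(v)=\max_{0\le\lambda\le1}E_G\log(1+\lambda W_v).$$

The first quantity governs the bootstrap tail. The second is an empirical likelihood statistic whose sampling distribution can be controlled. We bound the tail in terms of $J$, and then $J$ in terms of $I$.

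**Proposition 2.1**

*(i) For every $H$, $\;J(v)\le K(H,G)+\frac12\log^+(\sigma^2(H)/v)$.*

*(ii) For every $a$, $\;J(v)\le\max_{0\le s\le1/2}\{-\log E_Ge^{-sW}\}$.*

*(iii) If $H$ attains $J(v)$ and $a=\mu(H)$, there is an $s\in[0,1/2]$ such that $u=sW$ satisfies $E_Hu=0$ and $dH/dG=e^{J(v)-u}$.*

**Proof:** Fix $b>1/2$, and let $H_0$ minimize the continuous function $K(H,G)+b\log^+(\sigma^2(H)/v)$. Suppose that $\sigma^2(H_0)>v$. Put $z=(x-\mu(H_0))/\sigma(H_0)$ and $\gamma=E_{H_0}z^3$. For small $|\epsilon|$, $dH_\epsilon=(1+\epsilon z)\,dH_0$ is a distribution, and

$$\sigma^2(H_\epsilon)=\sigma^2(H_0)(1+\gamma\epsilon-\epsilon^2).\tag{2}$$

The second derivative of the objective at $\epsilon=0$ is $1-b(2+\gamma^2)<0$, which is impossible at a minimum. Hence $\sigma^2(H_0)\le v$, and the minimum is at least $J(v)$. Letting $b\downarrow1/2$ gives (i).

Since $\log^+(\sigma^2(H)/v)\le(E_HW)^+$, part (i) gives

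$$J(v)\le\min_H\max_{0\le s\le1/2}\{K(H,G)+sE_HW\}.$$

By the minimax theorem, the two operations can be interchanged. For fixed $s$, the minimum over $H$ is $-\log E_Ge^{-sW}$, attained only at $dH\propto e^{-sW}dG$. This proves (ii).

In (iii) we have $E_HW\le0$. For the maximizing $s$ in (ii),

$$J(v)\le-\log E_Ge^{-sW}\le K(H,G)+sE_HW\le J(v).$$

Equality holds throughout, which gives both assertions. ■

A second order condition of the same type describes cluster splitting in Rose, Gurewitz and Fox (1990). Here it caps the tilt $s$ at $1/2$.

We next use the sharp form of an inequality of Feige (2004), due to Fu et al. (2026, Corollary 1.2) and Nie and Wei (2026).

**Fact 2.1** *If $\xi_1,\ldots,\xi_n$ are independent and nonnegative with means at most one, then $Prob\{\sum\xi_i<n+1\}\ge1/e$.*

**Proposition 2.2** *With $t=nJ(v)+1/2$,*

$$Prob_G\{V_n\le v\}\ge\psi(t)\equiv e^{-t}\max\{e^{-1-2.01\sqrt t},\,(2+t)^{-54}\}.$$

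**Proof:** Let $v'=nv/(n+1)$ and $J'=J(v')$. By Proposition 2.1(i), $nJ'\le t$. Take $H$, $a$ and $u$ from Proposition 2.1(iii) at $v'$, so that $u\ge-1/2$, $E_Hu=0$ and $E_He^u=e^{J'}$.

We first bound $y=4E_Hu^2$ by the interpolation device of Bennett (1962). On $[-1/2,\infty)$, $e^x$ lies above the quadratic that agrees with it at $-1/2$ and is tangent to it at $y/2$. The law with masses $y/(1+y)$ and $1/(1+y)$ at these points has the same first two moments as $u$. Hence

$$e^{J'}\ge\frac{ye^{-1/2}+e^{y/2}}{1+y}\ge e^{c_0y},\qquad c_0=e^{-1/2}-\tfrac12.\tag{3}$$

For the last step, multiply by $1+y$ and compare power series. The constant and linear terms agree, and $2^{-k}\ge c_0^k+kc_0^{k-1}$ for $k\ge2$. Thus, under sampling from $H$, the sum $U=\sum u(X_i)$ has mean zero and variance $\tau^2\le t/(4c_0)$.

The event $A=\{\sum(X_i-a)^2<(n+1)v'\}$ implies $V_n\le v$. By Fact 2.1, $q=Prob_H(A)\ge1/e$. Changing measure gives

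$$Prob_G(A)\ge e^{-t}E_H(e^U1_A).\tag{4}$$

By the Cauchy-Schwarz inequality, $E_H(U1_A)\ge-\tau\sqrt{q(1-q)}$. Jensen's inequality, conditionally on $A$, then yields

$$Prob_G(A)\ge\exp(-1-t-\tau\sqrt{e-1}).\tag{5}$$

Since $(e-1)/(4c_0)<2.01^2$, the first bound follows.

For the second bound, let $M=4\log(2+t)>3$. If $\tau<10M$, it follows from (5), so assume $\tau\ge10M$. We have

$$nE_H(e^u-1-u)=n(e^{J'}-1)\le(2+t)^2.$$

Indeed, the middle term is at most $2t$ if $J'\le1$. Otherwise $n<t$, and $e^{J'}\le n$ because point masses have variance zero.

For $x>M$, $x^3\le22e^{-M/2}(e^x-1-x)$. Therefore $nE_H|u|^3\le M\tau^2+22\le2M\tau^2$. The Berry-Esseen theorem with constant $0.8$ gives

$$Prob_H\{-10M<U\le0\}\ge\frac{3.4M}{\tau}-\frac{3.2M}{\tau}\ge\frac1{2+t}.$$

As $\tau>0$ forces $s>0$, this event is contained in $A$. By (4), $Prob_G(A)\ge e^{-t}(2+t)^{-41}$. ■

The constant $\kappa$ enters through the following lemma.

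**Lemma 2.1** *Let $u\ge-1/2$ take finitely many values, and let $c\ge0$. If $E(1+\kappa u)^{-1}\ge1$ and $E\log(1+\kappa u)\le\kappa c$, then $-\log Ee^{-u}\le c$.*

**Proof:** Put $D=e^c-1$ and

$$f(x)=e^{-x}-1+\frac{\log(1+\kappa x)}{\kappa},\qquad m(x)=1-e^{-x}-\frac{3x}{4(1+\kappa x)}.$$

It suffices to prove

$$f(x)+D(1-m(x))-c\ge0\quad\text{for }x\ge-1/2.\tag{6}$$

Indeed, the left side equals

$$e^{c-x}-1+\Big[\frac{\log(1+\kappa x)}\kappa-c\Big]+\frac{3Dx}{4(1+\kappa x)},$$

and at $x=u$ the last two terms have nonpositive expectations.

Consider $-1/2\le x\le0$. By (1), $f(-1/2)=f(0)=0$. The derivative $f'$ has the sign of $e^x-1-\kappa x$, which changes sign once on the negative axis, from positive to negative. Hence $f(x)\ge0$. The function $(1-\kappa y)(e^y-1)/y$ decreases for $y>0$, since all its nonconstant Taylor coefficients are negative. It exceeds $3/4$ at $y=1/2$, so $m(x)\le0$. As $D\ge c$, (6) follows.

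Now let $x\ge0$ and $\bar x=\min(x,1)$. We claim that

$$f(x)\ge0.075\,\bar x^2\quad\text{and}\quad m(x)\le\bar x/3.\tag{7}$$

On $[0,1]$, the inequalities $\kappa<0.85$ and $e^x\ge1+x+x^2/2+x^3/6$ give

$$f'(x)\ge x\,\frac{0.15+x/2+x^2/6}{1+1.85x+2.1x^2}\ge0.15x.$$

Since $f$ increases on $[0,\infty)$, the first claim holds. From $1-e^{-x}\le2x/(2+x)$ and $\kappa<1$,

$$m(x)\le x\,\frac{2+5x}{8+12x+4x^2}\le\frac x3.$$

For $x\ge1$, the bound $m(x)\le1/3$ follows from $(1+0.85x)e^{-x}\ge2/3-11x/60$. This inequality is trivial for $x\ge4$. On $[1,4]$ its left side is convex, and the tangent at $5/2$ lies above $0.72-0.19x$, which exceeds the right side. This proves (7).

Finally, put $r=\bar x/3$. Applying $\log z\le z-1$ to $z=(1+D)(1-r)$ gives

$$D(1-r)-c\ge r+\log(1-r)\ge\big(\tfrac13+\log\tfrac23\big)\bar x^2\ge-0.073\,\bar x^2.$$

Together with (7), this proves (6). ■

**Proposition 2.3** *For every $a$ and every $v>0$, $\;\kappa J(v)\le I(v)$.*

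**Proof:** Let $\lambda_0=\kappa/2$ and $h(v)=E_G(1+\lambda_0W_v)^{-1}$.

First suppose that $h(v)\ge1$. Fix $s\in[0,1/2]$. For $0\le\delta\le1/2-s$, put $u_\delta=sW-\delta\ge-1/2$. At the right endpoint $u_\delta\le W/2$, so there is a least $\delta$ with $E_G(1+\kappa u_\delta)^{-1}\ge1$. For this $\delta$,

$$1+\kappa u_\delta=(1-\kappa\delta)(1+\lambda W),\qquad\lambda=\frac{\kappa s}{1-\kappa\delta}\in[0,1].$$

Thus $E_G\log(1+\kappa u_\delta)\le\kappa c$, where $c=I(v)/\kappa-\delta$.

If $\delta=0$, clearly $c\ge0$. If $\delta>0$, then $E_G(1+\kappa u_\delta)^{-1}=1$, and Jensen's inequality gives $c\ge0$. Lemma 2.1 now yields $-\log E_Ge^{-sW}\le c+\delta=I(v)/\kappa$. Proposition 2.1(ii) completes this case.

Now suppose that $h(v)<1$. Since $h$ is continuous with limit $1/(1-\lambda_0)$ at infinity, $h(v_1)=1$ for some $v_1>v$. Then $\lambda_0$ is a stationary point, and hence a maximizer, in the definition of $I(v_1)$. The function

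$$\theta\mapsto E_G\log\{1-\lambda_0+\lambda_0e^\theta(W_{v_1}+1)\}$$

is convex, with value $I(v_1)$ and slope $\lambda_0$ at zero. Taking $\theta=\log(v_1/v)$, and using the first case and Proposition 2.1(i),

$$I(v)\ge I(v_1)+\lambda_0\log(v_1/v)\ge\kappa\{J(v_1)+\tfrac12\log(v_1/v)\}\ge\kappa J(v).\quad■$$

## 3 Guaranteed Coverage for the Variance

### 3.1 Worst-Case Error

The following inequality was conjectured by Wang and Zhao (2003) and proved by Ming et al. (2026, Theorem 3.3).

**Fact 3.1** *If $\xi_1,\ldots,\xi_n$ are i.i.d. and nonnegative with mean at most one, then for $0<\beta<1$,*

$$Prob\Big\{\max_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda\xi_i)\ge1/\beta\Big\}\le\beta.$$

**Theorem 3.1**

*(i) For $0<\beta<1$, let $t_\beta=1/2+\kappa^{-1}\log(1/\beta)$ and*

$$\alpha(\beta)=\exp(-1-t_\beta-2.01\sqrt{t_\beta}).$$

*If $\alpha\le\alpha(\beta)$, then $L_{n,\alpha}$ is a guaranteed lower bound of level $1-\beta$ for every $n$.*

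*(ii) There are absolute constants $c,C>0$ such that, for $0<\alpha<1$,*

$$\frac{c\,\alpha^\kappa}{\log(e/\alpha)}\le\mathrm{err}(\alpha)\le C\alpha^\kappa\log^{46}(e/\alpha).$$

*The lower bound holds even if $F$ is restricted to symmetric distributions on $\{-1,0,1\}$.*

**Proof of the upper bounds:** If $\sigma^2(F)=0$, no error is possible. Otherwise apply Section 2 with $G=\hat F_n$, $a=\mu(F)$ and $v=\sigma^2(F)$. By Fact 3.1, $nI(v)<\log(1/\beta)$ with probability at least $1-\beta$. On this event, Proposition 2.3 gives $nJ(v)+1/2\le t_\beta$. Since $\psi$ decreases, Proposition 2.2 gives $Prob^*\{V_n^*\le v\}\ge\psi(t_\beta)$. Hence

$$\mathrm{err}(\alpha)\le\beta\quad\text{whenever }\alpha\le\psi(t_\beta),$$

which proves (i).

For the upper bound in (ii), it suffices to treat small $\alpha$. Put $\ell=\log(1/\alpha)$ and choose $\beta$ so that $t_\beta=\ell-54\log(2+\ell)$. Then $\psi(t_\beta)\ge\alpha$ and $\beta=e^{\kappa/2}\alpha^\kappa(2+\ell)^{54\kappa}$, where $54\kappa<46$. ■

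**Proof of the lower bound:** Let $F_{n,\nu}$ put mass $\nu/n$ at $0$ and divide the rest equally between $-1$ and $1$. Let $N$ count the zeros in the sample, and let $Z=n^{-1/2}\sum X_i$. Then

$$\sigma^2(F_{n,\nu})=1-\nu/n,\qquad V_n=1-(N+Z^2)/n.\tag{8}$$

The percentile bound therefore fails exactly when $Prob^*\{N^*+Z^{*2}\ge\nu\}<\alpha$.

Write $\Pi_\nu$ for a Poisson variable with mean $\nu$, and $Z'$ for an independent standard normal variable. Consider any sequence of laws on $\{-1,0,1\}$ with $n\,Prob\{X=0\}\to\nu$ and $\sqrt n\,EX\to z$. An expansion of the characteristic function shows that $(N,Z)$ converges in law to $(\Pi_\nu,z+Z')$. We use this for both the sample and the resample.

If $|z|\le\nu^{-1/2}$ and $0\le x\le\sqrt\nu$, then

$$Prob\{|z+Z'|\ge x\}\le\exp\{-[(x-|z|)^+]^2/2\}\le e^{1-x^2/2}.$$

Conditioning on $\Pi_k$, we obtain

$$Prob\{\Pi_k+(z+Z')^2\ge\nu\}\le Ee^{1-(\nu-\Pi_k)/2}=\exp\{1-\nu/2+k(\sqrt e-1)\}.\tag{9}$$

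Put $r=1/(1-\kappa/2)$ and $\rho=r/2-\sqrt e+1>0$. Let $k$ be the least integer with $e^{1-\rho k}<\alpha$, and let $\nu=rk$. The right side of (9) is then less than $\alpha$. By passing to subsequences on which $Z$ converges, we see that for all large $n$ the bound fails on every sample with $N=k$ and $|Z|\le\nu^{-1/2}$. Stirling's formula now gives

$$\mathrm{err}(\alpha)\ge Prob\{\Pi_\nu=k\}\,Prob\{|Z'|\le\nu^{-1/2}\}\ge\frac{c'}k\,e^{-k(r-1-\log r)}$$

for an absolute constant $c'>0$. By (1), $r-1-\log r=\kappa\rho$. Since $e^{-\rho k}\ge\alpha e^{-1-\rho}$ and $k=O(\log(e/\alpha))$, the result follows. ■

The same family shows that the guarantee depends on both the method and the parameter.

**Proposition 3.1** *For every $\alpha\in(0,1)$, the hybrid bound $2V_n-L_{n,1-\alpha}$ has worst-case error at least $0.23$. The percentile lower bound for $E_FX^2$ has worst-case error one.*

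**Proof:** Under $F_{n,1/2}$ we have $L_{n,1-\alpha}\le1$. By (8), the hybrid bound fails if $N=0$ and $|Z|<1/2$. The probability of this event tends to $e^{-1/2}Prob\{|Z'|<1/2\}>0.23$. Under $F_{n,\nu}$, the bound for $E_FX^2$ fails whenever $N=0$. The probability of that event tends to one as $\nu\to0$. ■

### 3.2 Shortfall of the Bound

For a lower bound $T_n$, the analog of expected length is the expected shortfall $E_F(\sigma^2-T_n)^+$. Write $\mu=\mu(F)$, $\sigma^2=\sigma^2(F)$, $Y_i=(X_i-\mu)^2$ and

$$\Delta_n(F)=\sigma^2/n+E_F|\bar Y-\sigma^2|.$$

Let $L_n^{KS}$ be the bound of Romano and Wolf. It is the least variance among distributions within KS distance $c_n/\sqrt n$ of $\hat F_n$, where $c_n$ is the KS critical value.

The next result holds for each $F$ separately. Dang et al. (2023) give lower bounds in this spirit for estimating a mean.

**Theorem 3.2** *For every $n$ and every $F\in\mathbf F$:*

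*(i) Every guaranteed lower bound $T_n$ of level $1-\beta$ satisfies $E_F(\sigma^2-T_n)^+\ge(1-\beta)^2\Delta_n(F)/8$.*

*(ii) $E_F(\sigma^2-L_{n,\alpha})^+\le4\Delta_n(F)/\alpha$.*

*(iii) If $k=\lfloor c_n\sqrt n\rfloor\ge1$, then $E_F(\sigma^2-L_n^{KS})^+\ge(k/n)\,E_F\max_{i\le n/k}Y_i$.*

**Proof:** For (i), let $S=\mathrm{sign}(\bar Y-\sigma^2)$ and $g(x)=\{E(S\mid X_1=x)-ES\}/2$. Then $|g|\le1$ and $Eg=0$. Projecting $S$ onto sums of functions of single observations gives $nEg^2\le1/4$. By symmetry, $E\{g(X_1)Y_1\}=E|\bar Y-\sigma^2|/2$. Thus $dH=(1-g)\,dF$ defines a member of $\mathbf F$ with

$$\sigma^2(H)\le\sigma^2-E|\bar Y-\sigma^2|/2.$$

By the Cauchy-Schwarz inequality,

$$(1-\beta)^2\le\big(Prob_H\{T_n\le\sigma^2(H)\}\big)^2\le e^{1/4}Prob_F\{T_n\le\sigma^2(H)\}.$$

The expected shortfall is therefore at least $(1-\beta)^2E|\bar Y-\sigma^2|/4$.

Next take $H=(1-\epsilon)F+\epsilon\delta_\mu$ with $\epsilon=(1-\beta)/(2n)$. Coverage under $H$ gives

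$$Prob_F\{T_n>(1-\epsilon)\sigma^2\}\le\beta(1-\epsilon)^{-n}\le2\beta/(1+\beta).$$

The expected shortfall is therefore also at least $(1-\beta)^2\sigma^2/(4n)$. Averaging the two bounds proves (i).

For (ii), $V_n^*=\bar Y^*-(\bar X^*-\mu)^2$, so Markov's inequality gives

$$\alpha(\sigma^2-L_{n,\alpha})^+\le|\bar Y-\sigma^2|+E^*|\bar Y^*-\bar Y|+E^*(\bar X^*-\mu)^2.$$

The last term has expectation at most $2\sigma^2/n$. The middle term is at most $n^{-1}\{\sum(Y_i-\sigma^2)^2\}^{1/2}$. By Khintchine's inequality and symmetrization, its expectation is at most $2\sqrt2\,E|\bar Y-\sigma^2|$. Adding the terms proves (ii).

For (iii), form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. In each block, move the observation farthest from $\mu$ to $\mu$. The new empirical distribution is within KS distance $k/n$ of $\hat F_n$. Its variance is at most $\bar Y$ minus $1/n$ times the sum of the block maxima of the $Y_i$. Taking expectations proves (iii). ■

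Thus no guaranteed bound of level $1-\beta$ improves on $L_{n,\alpha(\beta)}$, at any $F$ or $n$, by more than a factor depending only on $\beta$. Under a finite fourth moment, $\Delta_n(F)=O(n^{-1/2})$. On the other hand, $c_n$ has a positive finite limit, so (iii) implies

$$\sqrt n\,E_F(\sigma^2-L_n^{KS})^+\to\infty$$

for every $F\in\mathbf F$ with unbounded support. Table 2 gives examples.

### 3.3 Distributions in Higher Dimensions

For observations in $\mathbf R^d$, let $\sigma^2(F)=E_F\|X-\mu(F)\|^2$, and define $\mathrm{err}_d(\alpha)$ as before. A guarantee remains, but its exponent decays like $2/d$.

**Theorem 3.3** *For fixed $d$, as $\alpha\to0$,*

$$\alpha^{2/d+o(1)}\le\mathrm{err}_d(\alpha)\le\alpha^{(2/d)(1-e^{-d/2})+o(1)}.$$

**Proof:** Put $b=d/2$. In the proof of Proposition 2.1, let $z$ be the standardized first principal component of $H_0$. The coefficient of $-\epsilon^2$ in (2) is then at least $1/d$, so the proposition holds with $b$ in place of $1/2$.

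The first inequality in (3) becomes $e^{J'}\ge(ye^{-b}+e^{by})/(1+y)$, with $y=E_Hu^2/b^2$. The logarithm of the right side, divided by $y$, is positive and continuous, with positive limits at $0$ and $\infty$. Hence (5) gives

$$Prob_G\{V_n\le v\}\ge\exp(-1-t-C_d\sqrt t),\qquad t=nJ(v)+b.$$

Next, Proposition 2.3 holds with $\lambda_0=1-e^{-b}$ and with $\lambda_0/b$ in place of $\kappa$. Only the case $h(v)\ge1$ needs a new argument. If $E_GW\le0$, then $J(v)=0$. Otherwise $I(v)$ is attained at a stationary point $\lambda\le\lambda_0$. The function $R=1/(1+\lambda W)\le e^b$ is then the density with respect to $G$ of a distribution $H$ with $E_HW=0$. Therefore

$$J(v)\le E_G(R\log R-R+1),\qquad I(v)=E_G(R-1-\log R).$$

We compare the integrands as in Sason and Verdú (2016). Both vanish at $R=1$, and the ratio of their derivatives is the increasing function $\log R/(1-1/R)$. By Cauchy's mean value theorem, $J(v)\le(b/\lambda_0)I(v)$. The upper bound now follows from Fact 3.1 as before.

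For the lower bound, put mass $\nu/n$ at the origin and divide the rest equally among the $2d$ signed coordinate vectors. Then (8) holds with $\|Z\|^2$ in place of $Z^2$. The event $\{N=0,\|Z\|\le1\}$ has limiting probability $c_de^{-\nu}$, with $c_d>0$. On this event, for $\nu>1$, the bootstrap central limit theorem gives

$$Prob^*\{V_n^*\le\sigma^2\}\le Prob\{\chi_d^2\ge d(\sqrt\nu-1)^2\}+o_P(1).$$

Choose $\nu$ to make the chi-squared probability equal to $\alpha/2$. Then $\nu=(2/d+o(1))\log(1/\alpha)$, which proves the claim. ■

## 4 Numerical Considerations

We return to $d=1$. Table 1 evaluates Theorem 3.1(i). It also gives the normal quantile $z_{1-\alpha}$. When $0<\mathrm{Var}(Y_1)<\infty$, this is the limiting number of standard errors by which $L_{n,\alpha}$ falls below $V_n$.

A finite number of resamples suffices. The smallest of $B$ resampled variances exceeds $\sigma^2(F)$ with probability at most $\mathrm{err}(\alpha)+(1-\alpha)^B$. Theorem 3.1(i) gives $\mathrm{err}(10^{-4})\le0.0475$. Hence the smallest of 60,000 resampled variances is a guaranteed 95% lower bound for every $n$.

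Some change of level is necessary even at the levels simulated by Romano and Wolf. Let the data be Bernoulli$(\nu/n)$ with $j<\nu<j+1$ for an integer $j$. Given $k$ successes, $Prob^*\{V_n^*\le\sigma^2\}\to Prob\{\Pi_k\le j\}$. This limit is below $0.05$ for $j=0$ and $k\ge3$, and below $0.10$ for $j=1$ and $k\ge4$. Letting $\nu\uparrow j+1$ gives

$$\mathrm{err}(0.05)\ge1-\frac5{2e}>0.080,\qquad\mathrm{err}(0.10)\ge1-\frac{19}{3e^2}>0.142.$$

At these levels our upper and lower bounds are far apart. Theorem 3.1(i) shows that $\mathrm{err}(0.05)<1$, but little more, and it says nothing about $\mathrm{err}(0.10)$.

## 5 Conclusions

For i.i.d. data with finite variance, the percentile bootstrap lower bound for the variance has guaranteed coverage after a change of level that depends on neither the distribution nor the sample size. Its worst-case error is $\alpha^\kappa$ up to logarithmic factors. No change of level brings the worst-case error of the hybrid bound below $0.23$.

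The results also show how far the lower bound of Romano and Wolf can be improved. The best attainable expected shortfall is of order $\Delta_n(F)$ for every $F$ and $n$, and the percentile bound attains this order. We have not determined the correct power of the logarithm in Theorem 3.1, the exact exponent for $d\ge2$, or the value of $\mathrm{err}(\alpha)$ at conventional levels.

---

**Table 1:** Nominal errors sufficient for guaranteed coverage, from Theorem 3.1(i), rounded down.

| Guaranteed level $1-\beta$ | Nominal error $\alpha$ | $z_{1-\alpha}$ | $z_{1-\beta}$ |
|---|---|---|---|
| 0.90 | $3.8\times10^{-4}$ | 3.4 | 1.3 |
| 0.95 | $1.1\times10^{-4}$ | 3.7 | 1.6 |
| 0.99 | $6.8\times10^{-6}$ | 4.4 | 2.3 |

**Table 2:** Order of the expected shortfall at a fixed level, from Theorem 3.2 and the standard orders of sums and maxima.

| Distribution | Percentile bound (best possible) | KS bound (at least) |
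|---|---|---|
| Normal | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| Exponential | $n^{-1/2}$ | $n^{-1/2}\log^2n$ |
| Pareto, index $\eta>4$ | $n^{-1/2}$ | $n^{-1/2+1/\eta}$ |
| Pareto, index $2<\eta<4$ | $n^{-1+2/\eta}$ | $n^{-1/2+1/\eta}$ |
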